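\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Lext}{L_{\mathrm{Ext}}}
\newcommand{\Lint}{L_{\mathrm{Int}}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\begin{frontmatter}

\title{A direct proof of the representation theorem for projective families of distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A projective family of distributions expands every finite input structure at random, in a way that commutes with passing to substructures.
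Weitk\"amper showed that these families are exactly those with an Aldous--Hoover--Kallenberg (AHK) representation.
His proof depends on two substantial results about exchangeable arrays: the Aldous--Hoover theorem and the theorem relating any two representations of the same array.
We give a short proof that needs neither of them, nor de Finetti's theorem.
Its core is a single conditional independence statement, which follows from one relabelling of the domain and Pythagoras' theorem in $L^2$.
The correspondence with distributions on infinite domains is a quick consequence, and the same argument gives the more general representation theorem of Crane and Towsner.
\end{abstract}

\begin{keyword}
Projectivity \sep Structured input \sep AHK representation \sep Relative exchangeability \sep Infinite domains
\end{keyword}

\end{frontmatter}

\section{Introduction}

A model in statistical relational artificial intelligence is specified once and then applied to many domains.
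For most models, the probability of a statement about a few named individuals changes when further individuals are added.
The \emph{projective} families of distributions are those for which it does not.
A query to such a family can be answered from the input data on the individuals that it mentions.

\begin{example}\label{ex:parity}
Suppose that the input is a directed graph with edge relation $S$.
Give every node $i$ a hidden community $b_i\in\{0,1\}$ by tossing a fair coin, and define a second relation by
\[ Q(i,j) := S(i,j)\oplus b_i\oplus b_j, \]
where $\oplus$ is addition modulo $2$.
Thus $Q$ copies $S$ within communities and negates it between them.
The distribution of $Q$ on a set of nodes depends only on the restriction of $S$ to that set, so the family is projective.
\end{example}

Following work of Shalizi and Rinaldo \cite{ShaliziR13}, Jaeger and Schulte \cite{JaegerS18,JaegerS20} studied projectivity on unstructured domains.
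They characterised it by \emph{AHK models}, which compute the relations on each tuple from independent latent variables attached to the subsets of that tuple.
Weitk\"amper \cite[Theorem 1]{Weitkaemper23} extended the characterisation to structured input such as the graph above.
Closely related theorems had been proved for infinite structures by Crane and Towsner \cite{CraneT18} and by Ackerman \cite{Ackerman15}.

The proof in \cite{Weitkaemper23} makes the input random and represents input and output together, using \cite{JaegerS20} and hence the Aldous--Hoover theorem \cite{Aldous81,Hoover79}.
The input is then an unknown function of the latent variables.
To turn it back into an argument of the model, the proof invokes the equivalence theorem for array representations \cite[Theorem 7.28]{Kallenberg05}.

We condition on the entire input from the outset, so that it never has to be recovered from the latent variables.
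The proof has three steps.
First we add infinitely many auxiliary elements to the domain and show that the output obeys a local Markov property (Lemma \ref{lem:local}).
Next we sample the output one subset at a time, which gives a representation on ordered domains (Lemma \ref{lem:ordered}).
Finally we choose the order at random.
Apart from basic measure theory and conditional expectation, the only result used is Kolmogorov's extension theorem.
The individual devices are classical, and Section \ref{sec:related} gives their sources.

Section \ref{sec:structured} contains the proof.
Section \ref{sec:infinite} deduces the other two theorems of \cite{Weitkaemper23}, and Section \ref{sec:restricted} treats the restricted classes of inputs considered in \cite{CraneT18}.

\section{Preliminaries}

\subsection{Logical preliminaries}

As in the representation theorem of \cite{Weitkaemper23}, we fix finite relational vocabularies $\Lext\subseteq\Lint$.
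Let $a\geq 1$ be the largest arity in $\Lint$.
We write $\NN=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$.

An \emph{atom} over a set $D$ is an expression $Q(d_1,\dots,d_k)$, where $Q\in\Lint$ has arity $k$ and $d_1,\dots,d_k\in D$ need not be distinct.
Its \emph{support} is $\{d_1,\dots,d_k\}$.
It is \emph{extensional} if $Q\in\Lext$ and \emph{intensional} otherwise.
An \emph{input} $\fD$ on $D$ assigns a value in $\{0,1\}$ to each extensional atom over $D$, and an \emph{output} $X$ does the same for the intensional atoms.
So inputs are $\Lext$-structures, and the pairs $(\fD,X)$ are the expansions of $\fD$ to $\Lint$.
The \emph{data on $s$} of an assignment are its values on the atoms with support exactly $s$.
We write $\mathcal{T}_m$ for the finite set of possible intensional data on $[m]$.

If $Z$ is an assignment over $D$ and $\iota:D'\to D$ is injective, then $Z\circ\iota$ is the assignment over $D'$ that gives $Q(d_1,\dots,d_k)$ the value which $Z$ gives to $Q(\iota(d_1),\dots,\iota(d_k))$.
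When $\iota$ is an inclusion, this is the restriction $Z|_{D'}$.
The map $\iota$ is an \emph{embedding} of $\fD'$ into $\fD$ if $\fD'=\fD\circ\iota$.
For a family $u=(u_t)$ indexed by subsets of $D$, we similarly put $(u\circ\iota)_t:=u_{\iota(t)}$.

\subsection{Probabilistic preliminaries}

Spaces of assignments carry the product $\sigma$-algebra.
A distribution on such a space is determined by its values on \emph{cylinder sets}, those depending on finitely many atoms.
Kolmogorov's extension theorem \cite[Theorem 6.16]{Kallenberg02} says that distributions on the finite subproducts of $\{0,1\}^I$ that are consistent under marginalisation are the marginals of a distribution on $\{0,1\}^I$.

We write $\eqd$ for equality in distribution.
A \emph{uniform variable} is one that is uniformly distributed on $[0,1]$.
By dividing up its binary digits, a uniform variable can be \emph{split} measurably into countably many independent uniform variables and fair coins.
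We need the following standard fact (cf.\ \cite[Theorem 6.10]{Kallenberg02}).

\begin{lemma}\label{lem:sample}
Let $G$ be a random variable in any measurable space, and let $Y$ be a finite or countable family of random bits on the same probability space.
There is a measurable function $h$ such that $(G,h(G,V))\eqd(G,Y)$ for every uniform variable $V$ independent of $G$.
\end{lemma}

\begin{proof}
List the bits as $Y_1,Y_2,\dots$ and write $\PP(Y_k=1\mid G,Y_1,\dots,Y_{k-1})=p_k(G,Y_1,\dots,Y_{k-1})$ with $p_k$ measurable.
Split $V$ into uniform variables $V_1,V_2,\dots$, and let $h(G,V)=(Y'_1,Y'_2,\dots)$, where $Y'_k=1$ exactly if $V_k<p_k(G,Y'_1,\dots,Y'_{k-1})$.
By induction, $(G,Y'_1,\dots,Y'_k)\eqd(G,Y_1,\dots,Y_k)$ for every $k$.
\end{proof}

\section{Representation on structured domains}\label{sec:structured}

We first state the definitions of \cite{Weitkaemper23} in this notation.

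\begin{definition}\label{def:proj}
An \emph{$\Lext$-$\Lint$ family of distributions} $(P)$ assigns to each finite input $\fD$ a distribution $P_\fD$ on the outputs with the same domain.
It is \emph{projective} if, whenever $X$ has distribution $P_\fD$ and $\iota$ is an injection into the domain of $\fD$, the output $X\circ\iota$ has distribution $P_{\fD\circ\iota}$.
\end{definition}

It is convenient to have a name for AHK models without their symmetry condition.

\begin{definition}\label{def:model}
An \emph{ordered model} $f$ consists of measurable functions $f_m$ for $0\leq m\leq a$, where $f_m$ maps an input $\fD$ on $[m]$ and a family $u=(u_t)_{t\subseteq[m]}$ of numbers in $[0,1]$ to an element of $\mathcal{T}_m$.
It is an \emph{AHK model} if
\begin{equation}\label{eq:equivariant}
f_m(\fD\circ\sigma,u\circ\sigma)=f_m(\fD,u)\circ\sigma
\end{equation}
for all $m$, $\fD$, $u$ and all permutations $\sigma$ of $[m]$.\footnote{In \cite{Weitkaemper23}, $\fD$ is passed to $f_m$ as the list of its data on the subsets of $[m]$. The equivariance condition there must be understood as permuting these data along with $u$; otherwise, the family that copies a binary input relation would have no representation. The function $f_0$ is trivial unless there are intensional symbols of arity $0$.}

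Let $\fD$ be an input on a set $D$ with a linear order $<$, and let $u=(u_t)$ be indexed by the subsets of $D$ of size at most $a$.
For such a subset $s$, of size $m$, let $e_s:[m]\to s$ be its increasing enumeration.
We write $f(\fD,u,<)$ for the output whose data on each such $s$ are
\[ f_m(\fD\circ e_s,u\circ e_s)\circ e_s^{-1}. \]
The model \emph{represents} $(P)$ if $f(\fD,U,<)$ has distribution $P_\fD$ for every finite $\fD$ and every order $<$, where $U=(U_t)$ is a family of independent uniform variables.
\end{definition}

For an AHK model, \eqref{eq:equivariant} shows that any enumeration of $s$ may be used in place of $e_s$.
We then omit $<$, and for every injection $\iota$ into $D$ we have
\begin{equation}\label{eq:natural}
f(\fD,u)\circ\iota=f(\fD\circ\iota,u\circ\iota).
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{Weitkaemper23}}]\label{thm:AHK}
An $\Lext$-$\Lint$ family of distributions is projective if and only if it is represented by an AHK model.
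\end{theorem}

\subsection*{Proof of Theorem \ref{thm:AHK}}

Let $(P)$ be projective.
We start from its \emph{free completion} \cite{Weitkaemper23}: on a finite set, choose an input $\fE$ by tossing a fair coin for each extensional atom, and then draw $X$ from $P_\fE$.
For any injection $\iota$, the input $\fE\circ\iota$ again consists of independent fair coins, and given $\fE$, the output $X\circ\iota$ has distribution $P_{\fE\circ\iota}$.
These joint distributions are therefore consistent under restriction and relabelling.

Let $R:=\{-1,-2,\dots\}$ be a set of auxiliary elements and let $W:=\NN\cup R$.
Kolmogorov's theorem gives a random pair $(\fE,X)$ on $W$ with the finite restrictions just described.
Comparing cylinder sets, we obtain
\begin{equation}\label{eq:exch}
(\fE,X)\circ\pi\eqd(\fE,X)|_{W'}\qquad\text{for every $W'\subseteq W$ and every injection $\pi:W'\to W$.}
\end{equation}

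In the next two lemmas, $s$ and $t$ range over the subsets of $\NN$ of size at most $a$.
The \emph{block} $X_s$ consists of the values of $X$ on the atoms whose support meets $\NN$ exactly in $s$.
In particular, it contains the data of $X$ on $s$.
Put
\[
G_s:=\bigl(\fE|_{s\cup R},\,(X_t)_{t\subsetneq s}\bigr),
\qquad
H_s:=\bigl(\fE,\,(X_t)_{t\not\supseteq s}\bigr).
\]
Both record all extensional atoms, together with those intensional atoms whose support omits an element of $s$.
The only difference is that $G_s$ does so over $s\cup R$, and $H_s$ over all of $W$.

\begin{lemma}\label{lem:local}
For every cylinder set $B$, $\PP(X_s\in B\mid H_s)=\PP(X_s\in B\mid G_s)$ almost surely.
\end{lemma}

\begin{proof}
Let $A$ be the event $X_s\in B$, and let $p:=\PP(A\mid H_s)$ and $q:=\PP(A\mid G_s)$.
Since $R$ is infinite, there is a bijection $\pi:W\to s\cup R$ that fixes each element of $s$ and each element of the finitely many atoms on which $B$ depends.
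The support of an atom omits an element of $s$ if and only if the support of its image under $\pi$ does.
Hence replacing $(\fE,X)$ by $(\fE,X)\circ\pi$ leaves $A$ unchanged and turns $H_s$ into $G_s$, with its coordinates reindexed.

By \eqref{eq:exch}, the pairs $(1_A,H_s)$ and $(1_A,G_s)$ thus have the same distribution up to this reindexing, and so $\mathbb{E}[p^2]=\mathbb{E}[q^2]$.
But $G_s$ is part of $H_s$, so $q=\mathbb{E}[p\mid G_s]$ is an orthogonal projection of $p$.
Therefore $\mathbb{E}[(p-q)^2]=\mathbb{E}[p^2]-\mathbb{E}[q^2]=0$.
\end{proof}

\begin{lemma}\label{lem:ordered}
The family $(P)$ is represented by an ordered model.
\end{lemma}

\begin{proof}
Identify each set $s$ of size $m$ with $[m]$ by its increasing enumeration, keeping $R$ fixed.
By \eqref{eq:exch}, the distribution of $(G_s,X_s)$ then depends only on $m$.
Let $h_m$ be the function that Lemma \ref{lem:sample} provides for this pair, and take independent uniform variables $V_s$, independent of $(\fE,X)$.
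For every cylinder set $B$,
\begin{align*}
\PP(h_m(G_s,V_s)\in B\mid H_s)&=\PP(h_m(G_s,V_s)\in B\mid G_s)\\
&=\PP(X_s\in B\mid G_s)=\PP(X_s\in B\mid H_s),
\end{align*}
by the independence of $V_s$, the choice of $h_m$ and Lemma \ref{lem:local} respectively. Hence
\begin{equation}\label{eq:resample}
(H_s,h_m(G_s,V_s))\eqd(H_s,X_s).
\end{equation}

Define new blocks by recursion on $|s|$:
\begin{equation}\label{eq:recursion}
X'_s:=h_{|s|}\bigl(\fE|_{s\cup R},\,(X'_t)_{t\subsetneq s},\,V_s\bigr).
\end{equation}
We claim that for every $n$,
\begin{equation}\label{eq:same}
\bigl(\fE,(X'_s)_{s\subseteq[n]}\bigr)\eqd\bigl(\fE,(X_s)_{s\subseteq[n]}\bigr).
\end{equation}
List the sets $s\subseteq[n]$ in order of size and add their blocks one at a time.
Let $J$ consist of $\fE$ and the blocks $X_t$ listed before $X_s$, define $J'$ likewise from the $X'_t$, and assume that $J'\eqd J$.
Every proper subset of $s$ is listed before $s$, and no superset is.
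So $J$ contains $G_s$ and is contained in $H_s$.
Since $V_s$ is independent of both $J$ and $J'$, \eqref{eq:recursion} and \eqref{eq:resample} give
\[ (J',X'_s)\eqd(J,h_{|s|}(G_s,V_s))\eqd(J,X_s). \]
This proves \eqref{eq:same} by induction.

It remains to read off the model.
Let $C_t$ consist of the values of $\fE$ on the atoms whose support meets $\NN$ exactly in $t$ and also meets $R$.
The $C_t$ are disjoint families of fair coins, independent of $\fE|_{\NN}$, and
\begin{equation}\label{eq:coins}
\text{$\fE|_{s\cup R}$ is determined by $\fE|_s$ and $(C_t)_{t\subseteq s}$.}
\end{equation}
Without changing the distribution of $(\fE,X')$, we may generate each pair $(C_t,V_t)$ by splitting a uniform variable $U_t$, by a rule depending only on $|t|$, where the $U_t$ are independent of each other and of $\fE|_{\NN}$.
Unwinding \eqref{eq:recursion} and using \eqref{eq:coins} now expresses the data of $X'$ on $s$ as a measurable function of $\fE|_s$ and $(U_t)_{t\subseteq s}$.
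It is the same function $g_m$ for all $s$ of size $m$, because an increasing bijection is also increasing on every subset.

Thus $X'|_{[n]}=g(\fE|_{[n]},U,<)$ for the ordered model $g=(g_m)$.
For an input $\fD$ on $[n]$, the event $\fE|_{[n]}=\fD$ has positive probability and is independent of $U$.
Conditioning \eqref{eq:same} on it shows that $g(\fD,U,<)$ has distribution $P_\fD$.
Any other finite ordered domain is order-isomorphic to some $[n]$, and $(P)$ is invariant under relabelling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AHK}]
If an AHK model represents $(P)$, then $(P)$ is projective by \eqref{eq:natural}, as $U\circ\iota$ is again a family of independent uniform variables.

Conversely, let $(P)$ be projective and take $g$ from Lemma \ref{lem:ordered}.
Split each argument $u_t$ into two numbers $u'_t$ and $u''_t$.
If $u''_{\{1\}},\dots,u''_{\{m\}}$ are distinct, let $\rho$ be the permutation of $[m]$ with $u''_{\{\rho(1)\}}<\dots<u''_{\{\rho(m)\}}$, and set
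\[ f_m(\fD,u):=g_m(\fD\circ\rho,u'\circ\rho)\circ\rho^{-1}. \]
Otherwise, let $f_m(\fD,u)$ make every atom false.
Replacing $(\fD,u)$ by $(\fD\circ\sigma,u\circ\sigma)$ preserves the two cases, and in the first it replaces $\rho$ by $\sigma^{-1}\circ\rho$.
So \eqref{eq:equivariant} holds everywhere, and $f$ is an AHK model.

On any finite domain, the numbers $U''_{\{d\}}$ are almost surely distinct and define a linear order $\prec$ that is independent of $U'$.
By construction, $f(\fD,U)=g(\fD,U',\prec)$ almost surely.
Conditionally on each value of $\prec$, the right-hand side has distribution $P_\fD$.
Hence $f$ represents $(P)$.
\end{proof}

\begin{example}
For the family of Example \ref{ex:parity}, one can see how the auxiliary elements stand in for the latent variables.
In the free completion, $Q$ on its own consists of independent fair coins and reveals nothing about the communities.
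However, for $r\in R$ we have $Q(i,r)\oplus S(i,r)=b_i\oplus b_r$, and so for distinct $i,j\in\NN$,
\[ Q(i,j)=S(i,j)\oplus Q(i,r)\oplus S(i,r)\oplus Q(j,r)\oplus S(j,r). \]
The right-hand side is a function of $G_{\{i,j\}}$.
In the resulting model, $S(i,j)$ is read from the input, while $S(i,r)$ and $S(j,r)$ are coins supplied by $U_{\{i\}}$ and $U_{\{j\}}$.
\end{example}

\section{Representation and infinite domains}\label{sec:infinite}

\emph{From now on, assume that $\Lext$ has no symbols of arity $0$.}
Let $\fU$ be the generic $\Lext$-structure.
It is countably infinite, every finite input embeds into it, and any two embeddings of the same finite input differ by an automorphism of $\fU$ \cite[Section 7.1]{Hodges93}.
A distribution on outputs over $\fU$ is \emph{exchangeable} if it is invariant under the automorphisms of $\fU$.
Allowing countable inputs in Definition \ref{def:proj} gives the notion of a \emph{projective family on countable structures}.

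\begin{theorem}[{\cite[Theorems 2 and 3]{Weitkaemper23}}]\label{thm:infinite}
Every projective family $(P)$ has a unique extension to a projective family on countable structures, and $(P)\mapsto P_\fU$ is a bijection from projective families to exchangeable distributions over $\fU$.
In particular, each exchangeable distribution over $\fU$ belongs to exactly one projective family on countable structures.
\end{theorem}

\begin{proof}
Let $f$ be an AHK model representing $(P)$, and for countable $\fD$ let $P_\fD$ be the distribution of $f(\fD,U)$.
This extension is projective by \eqref{eq:natural}, so in particular $P_\fU$ is exchangeable.
It is unique, since projectivity prescribes the probability of every cylinder set.

Conversely, let $X$ have an exchangeable distribution over $\fU$.
For finite $\fD$, let $P_\fD$ be the distribution of $X\circ\iota$, where $\iota$ embeds $\fD$ into $\fU$.
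The choice of $\iota$ is irrelevant, because two choices differ by an automorphism.
The family is projective, because embeddings compose.
The two constructions are mutually inverse, since in both of them the marginal on each finite substructure $\fD$ of $\fU$ is $P_\fD$.
\end{proof}

\section{Restricted input}\label{sec:restricted}

The proof of Theorem \ref{thm:AHK} does not depend on all inputs being allowed.
Let $\mathcal{K}$ be a class of finite inputs that contains the empty structure and is closed under isomorphisms and substructures.
It has the \emph{$n$-disjoint amalgamation property} ($n$-DAP) if every input on $[n]$ whose proper substructures all lie in $\mathcal{K}$ can be made a member of $\mathcal{K}$ by changing only its data on $[n]$.
Undirected graphs, tournaments and uniform hypergraphs have this property for every $n$.

\begin{proposition}\label{prop:dap}
Suppose that $\mathcal{K}$ has $n$-DAP for all $n\geq1$.
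Then every projective family defined only for inputs in $\mathcal{K}$ is represented on $\mathcal{K}$ by an AHK model.
\end{proposition}

\begin{proof}
We replace the fair coins by the following random input, as in \cite{CraneT18}.
Attach an independent uniform variable $\xi_w$ to every finite nonempty $w\subset W$.
By recursion on $|w|$, use $\xi_w$ to choose the data of $\fE$ on $w$ uniformly among those for which $\fE|_w\in\mathcal{K}$.
Such data exist by $|w|$-DAP.
We use one fixed rule for each size, applied through the increasing enumeration of $w\subset\mathbb{Z}$.

The probability that $\fE|_w$ equals a given member of $\mathcal{K}$ on $w$ is the product, over the nonempty subsets of $w$, of the reciprocal of the number of available choices.
It is positive and invariant under isomorphism.
So the construction of $(\fE,X)$ and the proofs of \eqref{eq:exch}, Lemma \ref{lem:local} and \eqref{eq:same} apply unchanged.

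Now let $C_t:=(\xi_w : w\cap\NN=t,\ w\neq t)$.
These countable families of uniform variables are independent of each other and of $\fE|_{\NN}$.
Statement \eqref{eq:coins} holds, by a measurable rule depending only on $|s|$.
The rest of the proof of Lemma \ref{lem:ordered} and the proof of Theorem \ref{thm:AHK} therefore apply as well, with $g_m$ making every atom false on inputs outside $\mathcal{K}$.
\end{proof}

Let $\mathfrak{M}$ be a countable ultrahomogeneous structure, and suppose that the class $\mathcal{K}$ of finite structures embeddable in $\mathfrak{M}$ has $n$-DAP for all $n$.
As in the proof of Theorem \ref{thm:infinite}, an automorphism-invariant random output over $\mathfrak{M}$ defines a projective family on $\mathcal{K}$.
By Proposition \ref{prop:dap}, it has the distribution of $f(\mathfrak{M},U)$ for an AHK model $f$.
This recovers \cite[Theorem 3.2]{CraneT18}.

\section{Related work}\label{sec:related}

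The statements proved here are known; our contribution is the proof.
Theorems \ref{thm:AHK} and \ref{thm:infinite} are due to Weitk\"amper \cite{Weitkaemper23}.
The case $\Lext=\emptyset$ of Theorem \ref{thm:AHK} is Jaeger and Schulte's form \cite{JaegerS20} of the Aldous--Hoover theorem, and it is proved above rather than assumed.
Crane and Towsner \cite{CraneT18} and Ackerman \cite{Ackerman15} obtained representations relative to a fixed countable structure.
Like \cite{Weitkaemper23}, they apply the Aldous--Hoover theorem to a randomised version of that structure and then extract the relative representation from the result.
Braunfeld, Jahel and Marimon \cite{BraunfeldJM24} study invariant expansions of structures for which $n$-DAP fails.

Our tools come from the theory of exchangeable arrays.
Conditioning on an infinite auxiliary set of indices is the method of the classical proofs of the Aldous--Hoover theorem; see Aldous \cite{Aldous85}, Kallenberg \cite[Chapter 7]{Kallenberg05} and Austin \cite[Section 3]{Austin08}.
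The comparison of $L^2$ norms in Lemma \ref{lem:local} is the argument of the contraction--independence lemma \cite[Lemma 1.3]{Kallenberg05}.
Chen et al.\ \cite{ChenFGKL25} give a categorical proof for matrices that is also based on conditional independence.
Breaking symmetry by ordering the latent variables of single elements appears in \cite[Remark 2.7]{CraneT18} and in \cite{JaegerS20}.

The closest precedent for our strategy is Proposition 1 of Austin and Panchenko \cite{AustinP14}.
They represent an array conditionally on a field of independent variables, and they too absorb the auxiliary part of that field into the latent variables.
Their arrays are indexed by products of trees, and their proof is an induction on the trees that starts from de Finetti's theorem.
In our setting, keeping the whole input in both $G_s$ and $H_s$ lets a single bijection establish the required independence for all arities at once.

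\section{Conclusion}

The representation of projective families with structured input reduces to Lemma \ref{lem:local}: given the input on $s\cup R$ and the blocks of the proper subsets of $s$, the block of $s$ is independent of the remaining input and of the blocks of all sets not containing $s$.
Sequential sampling and a random order turn this property into an AHK model.
No prior theorem on the existence or the equivalence of array representations is needed.

\end{document}
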